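# Sharp spectral bounds and uniform linear convergence of the hybrid TFETI-DP method for scalar variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unpreconditioned hybrid TFETI-DP method for coercive and semicoercive scalar contact problems on two unit squares or cubes. The coefficient is bounded above and below, and the meshes are matching and quasi-uniform, of size $h$. A cluster of side $H_c$ consists of $m^d$ subdomains joined by edge or face averages. We prove that the regular condition number of the projected dual Hessian is of exact order $H_c/h$, which removes a factor $m$ from the known bound. We then give a solver for the same dual problem that reaches the energy error $\varepsilon\|f\|_{L^2}$ in $O(\sqrt{H_c/h}\,\ln(2/\varepsilon))$ iterations, uniformly in $m$, the load $f$, and the number of clusters. An iteration requires one solve per cluster, two coarse solves, and linear additional work. The existing optimality theorem, for the augmented Lagrangian algorithm SMALBE-M, controls only a residual. We show that this limitation is real. In a coercive example, with accurate inner solves and a penalty comparable to the norm of the Hessian, SMALBE-M needs unboundedly many iterations to reach a fixed energy error as the number of clusters grows.

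**Keywords** Domain decomposition · Variational inequality · Hybrid TFETI-DP · Condition number · Scalability

**Mathematics Subject Classification** 65K15 · 65N55 · 90C06

## 1 Introduction

The FETI (finite element tearing and interconnecting) method of Farhat and Roux [12] replaces an elliptic problem by a dual problem for the forces between subdomains. Farhat, Mandel, and Roux [11] showed that on the self-equilibrated forces, the condition number of the dual operator is bounded by a multiple of the ratio of subdomain size to mesh size. Since duality turns non-penetration conditions into simple bounds, this estimate became the basis of scalable algorithms for variational inequalities [6].

The coarse problem of FETI grows with the number of subdomains. Hybrid methods, introduced by Klawonn and Rheinbach [13], reduce it by joining subdomains into clusters. In H-TFETI-DP (hybrid total FETI, dual-primal), a cluster of side $H_c$ comprises $m^d$ subdomains and contributes one coarse unknown. Spectral bounds for the Schur complements of such clusters were obtained in [5, 7].

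Dostál, Horák, Kružík, Brzobohatý, and Vlach [8] applied these bounds to the contact of two membranes. Their Theorem 2 bounds the condition number of the dual Hessian by $CmH_c/h$. Their Theorem 3 states that, when $mH_c/h$ is bounded, the algorithm SMALBE-M with the inner solver MPRGP reaches a fixed relative residual in a bounded number of matrix–vector products. To our knowledge, these are the best estimates available for the method. The underlying bound on the outer iterations [3] is of order $\varepsilon^{-2}$. Linear convergence of augmented Lagrangian methods is known [2, 4], but with rates that depend on the problem.

We improve both theorems. The setting is the two-body model problem of [8], extended to $d\in\{2,3\}$, uniformly elliptic coefficients, and matching quasi-uniform meshes.

- The condition number is of exact order $H_c/h$ for every $m$ (Theorem 1).
- The dual problem can be solved to the energy error $\varepsilon\|f\|_{L^2}$ in $O(\sqrt{H_c/h}\,\ln(2/\varepsilon))$ iterations (Theorem 2, the main result). No bound on $mH_c/h$, strict complementarity, or regularity of the contact set is assumed.
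- SMALBE-M admits no such estimate when its inner solves are accurate and its penalty is comparable to the norm of the Hessian. For coercive problems, the worst-case number of outer iterations after which its error stays below a fixed level is of order $1/H_c$, up to a logarithm (Theorem 3).

Several ingredients come from earlier work. Lee [14] proved a condition number bound linear in $m$ for a related method with the Dirichlet preconditioner, applied to linear problems in two dimensions. Our Lemma 2 is a broken trace inequality in the same spirit. Keeping the FETI iterates feasible by a nonlinear coarse step is an idea of Dureisseix and Farhat [9]. The observation that an inner iteration confined to the contact boundary is cheap is due to Schöberl [16]. He obtained mesh-independent rates for a preconditioned primal method, and we do not claim to improve on those rates. Our subject is the unpreconditioned hybrid method. The acceleration is Nesterov's [15], in a form close to that of Auslender and Teboulle [1]; inexact versions are studied in [10].

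We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the $L^2$ norm, and $A^\dagger$ for the Moore–Penrose inverse. The least nonzero eigenvalue of a positive semidefinite matrix is $\bar\lambda_{\min}(A)$, and $\bar\kappa(A)=\|A\|/\bar\lambda_{\min}(A)$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\simeq$, depend only on $d$, the bounds on the coefficient, and the shape regularity and quasi-uniformity of the mesh.

## 2 Model problem

Let $d\in\{2,3\}$, $\Omega^1=(0,1)^d$, and $\Omega^2=(1,2)\times(0,1)^{d-1}$. These two bodies fill the box $\Omega$ and share the face $\Gamma_C=\{x_1=1\}$. For $d=2$, "face" means edge. Given $f\in L^2(\Omega)$ and a measurable coefficient $0<\gamma_0\le\gamma(x)\le\gamma_1$, put

$$a(u,v)=\sum_{j=1}^2\int_{\Omega^j}\gamma\,\nabla u^j\cdot\nabla v^j,\qquad q(u)=\tfrac12a(u,u)-(f,u).$$

We minimize $q$ over $H^1(\Omega^1)\times H^1(\Omega^2)$ subject to

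$$u=0\ \text{ on }\Gamma_U,\qquad u^1-u^2\le0\ \text{ on }\Gamma_C. \tag{2.1}$$

In the *coercive* problem, $\Gamma_U$ consists of the faces $x_1=0$ and $x_1=2$. In the *semicoercive* problem, it is the face $x_1=0$, and we assume $\int_{\Omega^2}f<0$. Both problems, and their discretizations below, have a unique solution. The problems of [8] are the case $d=2$, $\gamma=1$, with a particular load.

## 3 Domain decomposition and discretization

Let $n,m\ge1$ be integers. Divide each body into $n^d$ cubic clusters of side $H_c=1/n$, and each cluster into $m^d$ cubic subdomains $\Omega_i$ of side $H_s=H_c/m$. The choice $m=1$ gives TFETI.

We use linear elements on a conforming, shape-regular, quasi-uniform simplicial mesh of $\Omega$ of size $h\le H_s$. The mesh resolves the subdomains, and every subdomain face has a node in its relative interior. Each subdomain has its own *copy* of each of its nodes. The total number of copies is $N\simeq h^{-d}$.

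Both the closure and the relative interior of a subdomain face $\Gamma$ contain $\simeq(H_s/h)^{d-1}$ nodes. Finite element functions satisfy the standard equivalence (see [17])

$$\sum_{x\in\overline\Gamma}v(x)^2\simeq h^{1-d}\|v\|_{L^2(\Gamma)}^2. \tag{3.1}$$

Let $\mathcal W$ be the space of nodal vectors with the following property: on each face shared by two subdomains of one cluster, the two arithmetic means over the interior nodes of the face agree. As in [8], we use orthonormal coordinates in $\mathcal W$. Thus $\|u\|^2$ is the sum of the squares of the values at all copies. We identify vectors with functions and omit the tildes used in [8].

The stiffness matrix $K$ and the load vector $\mathbf f$ on $\mathcal W$ are given by

$$|u|_K^2=u^TKu=\sum_i|u|_i^2,\qquad |u|_i^2=\int_{\Omega_i}\gamma|\nabla u|^2,\qquad \mathbf f^Tu=(f,u).$$

The inverse inequality gives $\|K\|\lesssim h^{d-2}$. The matrix $K$ has one diagonal block per cluster. Its kernel is the image of the matrix $R$ whose columns are the indicator functions of the clusters.

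## 4 H-TFETI-DP problem

Let $\mathcal V\subset\mathcal W$ consist of the functions that are continuous in each body and vanish on $\Gamma_U$. The rows of $B_E$ form an orthonormal basis of the orthogonal complement of $\mathcal V$ in $\mathcal W$. This basis splits over nodes and joined faces. Using one Householder reflection per joined face, we can apply $B_E$ in $O(N)$ operations.

A node $x\in\Gamma_C$ has the same number $n_x$ of copies in each body. Its row in $B_I$ has the entries $(2n_x)^{-1/2}$ at the copies in $\Omega^1$ and $-(2n_x)^{-1/2}$ at those in $\Omega^2$. These rows belong to $\mathcal V$. Hence $B=[B_I^T,B_E^T]^T$ satisfies $BB^T=I$, as in [8, (7.1)].

The discrete solution $\hat u$ minimizes $q$ subject to $B_Iu\le0$ and $B_Eu=0$. Its multiplier $\hat\lambda$ satisfies

$$K\hat u=\mathbf f-B^T\hat\lambda,\qquad \hat\lambda_I\ge0,\qquad\hat\lambda^TB\hat u=0 .$$

Let $K^+$ be a symmetric generalized inverse of $K$, applied cluster by cluster, and put

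$$F=BK^+B^T,\quad G=R^TB^T=[G_I,G_E],\quad e=R^T\mathbf f,\quad u(\lambda)=K^+(\mathbf f-B^T\lambda).$$

Then $\hat\lambda$ solves

$$\min\ \theta(\lambda)=\tfrac12(\mathbf f-B^T\lambda)^TK^+(\mathbf f-B^T\lambda)\quad\text{s.t.}\quad\lambda_I\ge0,\quad G\lambda=e. \tag{4.1}$$

Up to a shift of the variable and an additive constant, this is problem (7.4) of [8]. Let $P$ be the orthogonal projector on $\operatorname{Ker}G$, let $Q=I-P$, and write $|\lambda|_F^2=\lambda^TPFP\lambda$.

If $G\lambda=e$, then $Ku(\lambda)=\mathbf f-B^T\lambda$. Consequently $\theta(\lambda)=\frac12|u(\lambda)|_K^2$ and $|u(\lambda)-\hat u|_K=|\lambda-\hat\lambda|_F$. Expanding the square gives

$$\theta(\lambda)-\theta(\hat\lambda)=\tfrac12|u(\lambda)-\hat u|_K^2-\lambda_I^TB_I\hat u. \tag{4.2}$$

For feasible $\lambda$, the term $-\lambda_I^TB_I\hat u$ is nonnegative. Finally, $\lambda\in\operatorname{Ker}G$ implies $B^T\lambda\in\operatorname{Im}K$, so

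$$\lambda^TF\lambda=\max_{u\notin\operatorname{Ker}K}\frac{(\lambda^TBu)^2}{|u|_K^2},\qquad\lambda\in\operatorname{Ker}G. \tag{4.3}$$

## 5 Bounds on the spectrum of $PFP$

The argument of [8] estimates a function on all subdomain boundaries in a cluster. Inside the cluster, however, $B$ sees only the jumps of the function. Using this saves the factor $m$.

### 5.1 Grid functions

For $\beta:\{1,\dots,\ell\}^d\to\mathbb R$, let $\mathcal D(\beta)$ be the sum of $(\beta_i-\beta_j)^2$ over neighboring pairs. Let $\partial$ be the set of indices with some coordinate equal to $1$ or $\ell$.

**Lemma 1** *If $\sum_i\beta_i=0$, then*

$$\sum_i\beta_i^2\le\ell^2\mathcal D(\beta),\qquad\sum_{i\in\partial}\beta_i^2\le8d\,\ell\,\mathcal D(\beta).$$

*Both inequalities hold for every $\beta$ if the sum of $\beta_i^2$ over one face of the grid is added to $\mathcal D(\beta)$.*

*Proof* For $\ell\ge2$, the least nonzero eigenvalue of the grid Laplacian is $4\sin^2(\pi/2\ell)\ge4/\ell^2$. This gives the first inequality in the zero-sum case, which is trivial for $\ell=1$. In the other case, use $\beta_j^2\le\ell\,(\beta_1^2+\sum_k(\beta_{k+1}-\beta_k)^2)$ on each line that starts at the chosen face.

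On every grid line we also have

$$\beta_1^2\le\frac2\ell\sum_k\beta_k^2+2\ell\sum_k(\beta_{k+1}-\beta_k)^2.$$

Sum over the lines starting at each of the $2d$ faces and apply the first inequality. $\square$

### 5.2 Jumps and traces in clusters

**Lemma 2** *Let $u\in\mathcal W$, let $\alpha$ be the vector of its integral means over the clusters, and put $v=u-R\alpha$. Then*

$$\|Bv\|^2\lesssim h^{1-d}H_c\,|u|_K^2,\qquad\|v\|_0\lesssim H_c\,|u|_K. \tag{5.1}$$

*Proof* Let $\beta_i$ be the integral mean of $v$ over $\Omega_i$. The trace and Poincaré inequalities on $\Omega_i$, together with (3.1), give

$$\sum_{x\in\partial\Omega_i}(v_i(x)-\beta_i)^2\lesssim h^{1-d}H_s|u|_i^2,\qquad\|v-\beta_i\|^2_{L^2(\Omega_i)}\lesssim H_s^2|u|_i^2. \tag{5.2}$$

Suppose that $\Omega_i$ and $\Omega_j$ share a face inside a cluster. Their common face mean is an average over $\simeq(H_s/h)^{d-1}$ nodes. By (5.2), its squared distance from $\beta_i$ is $\lesssim H_s^{2-d}|u|_i^2$, and likewise for $j$. On each cluster $\mathcal C$, the grid function $\beta$ therefore satisfies

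$$\sum_{\Omega_i\subset\mathcal C}\beta_i=0,\qquad\mathcal D(\beta)\lesssim H_s^{2-d}\sum_{\Omega_i\subset\mathcal C}|u|_i^2. \tag{5.3}$$

The second bound in (5.1) follows from (5.2), (5.3), and Lemma 1 with $\ell=m$.

For the first bound, define a continuous finite element function $w$ as follows.

- At nodes on cluster boundaries, $w=0$.
- At nodes interior to a subdomain, $w=v$.
- At any other node, $w=\beta_j$, where $\Omega_j$ is one of the subdomains containing the node.

Then $Bw=0$, so $\|Bv\|\le\|v-w\|$. At a node $x\in\partial\Omega_i$,

$$v_i(x)-w(x)=(v_i(x)-\beta_i)+t.$$

If $x$ lies on a cluster boundary, then $t=\beta_i$ and $\Omega_i$ is in the outer layer of its cluster. Otherwise $t=\beta_i-\beta_j$, and $\Omega_j$ is reached from $\Omega_i$ by crossing at most $d$ faces inside the cluster. The contribution of a cluster $\mathcal C$ to $\|v-w\|^2$ is thus at most a constant times

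$$h^{1-d}H_s\sum_{\Omega_i\subset\mathcal C}|u|_i^2+\Big(\frac{H_s}h\Big)^{d-1}\Big(\mathcal D(\beta)+\sum_{i\in\partial}\beta_i^2\Big).$$

By Lemma 1 and (5.3), this is $\lesssim h^{1-d}mH_s\sum_{\Omega_i\subset\mathcal C}|u|_i^2$. Sum over the clusters. $\square$

### 5.3 Sharp bounds

**Theorem 1** *Under the assumptions of Sections 2 and 3,*

$$\bar\lambda_{\min}(PFP)\simeq h^{2-d},\qquad\|PFP\|\simeq h^{1-d}H_c,\qquad\bar\kappa(PFP)\simeq\frac{H_c}h.$$

*Moreover, $F$ is positive definite on $\operatorname{Ker}G$.*

*Proof* Let $\lambda\in\operatorname{Ker}G$. With $v$ from Lemma 2, we have $\lambda^TBu=\lambda^TBv$. So (4.3) gives $\lambda^TF\lambda\lesssim h^{1-d}H_c\|\lambda\|^2$. For $u=K^+B^T\lambda$, we also have

$$\|\lambda\|^2=\|Ku\|^2\le\|K\|\,|u|_K^2\lesssim h^{d-2}\lambda^TF\lambda.$$

It remains to show that both bounds are attained up to constants. Fix a cluster $\mathcal C$ with a face $\Gamma$ in $\{x_1=0\}$. Let $t$ be any vector with zero sum, supported on the copies in $\mathcal C$ of the nodes of $\overline\Gamma$. Then $t\in\mathcal W$ and $t\perp\mathcal V$. Hence $\lambda=Bt$ satisfies $B^T\lambda=t$, $\|\lambda\|=\|t\|$, and $G\lambda=0$.

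First let $t$ take the values $1$ and $-1$ at the ends of one mesh edge, within one subdomain. Then $(t^Tu)^2\lesssim h^{2-d}|u|_K^2$ for all $u$, so $\bar\lambda_{\min}(PFP)\lesssim h^{2-d}$ by (4.3).

Next let $u=x_2-s$ on $\mathcal C$ and $u=0$ elsewhere. Let $t$ be the restriction of $u$ to the above copies, with $s$ chosen to make its sum zero. By (3.1), $t^Tu=\|t\|^2\gtrsim h^{1-d}H_c^{d+1}$, whereas $|u|_K^2\lesssim H_c^d$. Thus

$$\frac{\lambda^TF\lambda}{\|\lambda\|^2}\ge\frac{\|t\|^2}{|u|_K^2}\gtrsim h^{1-d}H_c.\qquad\square$$

In particular, for $\varrho\simeq\|PFP\|$, the quantity $mH_c/h$ in [8, Theorem 2] can be replaced by $H_c/h$, and by nothing of smaller order.

## 6 Eliminating the equality constraints

### 6.1 Coarse matrices

Our coarse matrix is $T=G_EG_E^T$. It is sparse, has one row per cluster, and does not depend on the active set. We compare it with the grid Laplacian $\Delta$ defined by

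$$\alpha^T\Delta\alpha=\sum_{\mathcal C\sim\mathcal C'}(\alpha_{\mathcal C}-\alpha_{\mathcal C'})^2+\sum_{\mathcal C\text{ has a face on }\Gamma_U}\alpha_{\mathcal C}^2.$$

The first sum runs over pairs of clusters of the same body with a common face. The kernel of $\Delta$ is trivial in the coercive case. In the semicoercive case, it is spanned by the indicator of the clusters of $\Omega^2$. Put

$$\omega=(H_c/h)^{d-1},\qquad A=I+\omega^{-1}G_I^T\Delta^\dagger G_I.$$

**Lemma 3** *In the sense of quadratic forms, $T\simeq\omega\Delta$. For $\alpha\perp\operatorname{Ker}\Delta$,*

$$\|\alpha\|^2\lesssim\omega^{-1}H_c^{-2}\,\alpha^TT\alpha,\qquad\|G_I^T\alpha\|^2\lesssim H_c^{-1}\,\alpha^TT\alpha. \tag{6.1}$$

*Moreover, $A\simeq I+G_I^TT^\dagger G_I$, and $I\le A\le\chi I$ with $\chi=C/H_c$.*

*Proof* The number $\alpha^TT\alpha=\|B_ER\alpha\|^2$ is the squared distance of $R\alpha$ from $\mathcal V$. It is a sum over the nodes of each body. A node contributes the squared deviations of its copies from their mean, or from zero if it lies on $\Gamma_U$.

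Each cluster face has $\simeq\omega$ interior nodes. On a face common to $\mathcal C\sim\mathcal C'$, each contributes at least $\frac12(\alpha_{\mathcal C}-\alpha_{\mathcal C'})^2$. On a face in $\Gamma_U$, each contributes at least $\alpha_{\mathcal C}^2$. Hence $T\gtrsim\omega\Delta$.

Conversely, only nodes on cluster boundaries contribute, and there are $\lesssim\omega$ of them per cluster. Clusters of one body that contain a common node are linked by at most $d$ steps across faces. Clusters containing a node of $\Gamma_U$ have a face on $\Gamma_U$. Hence $T\lesssim\omega\Delta$.

We have $\|G_I^T\alpha\|^2\lesssim\omega\sum\alpha_{\mathcal C}^2$, where the sum runs over the clusters adjacent to $\Gamma_C$. So (6.1) follows from Lemma 1, applied to each body with $\ell=n$.

Since $T\simeq\omega\Delta$, the two matrices have the same kernel and $T^\dagger\simeq\omega^{-1}\Delta^\dagger$. Finally, (6.1) gives

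$$p^TG_I^TT^\dagger G_Ip=\max_{0\ne\alpha\perp\operatorname{Ker}T}\frac{(p^TG_I^T\alpha)^2}{\alpha^TT\alpha}\lesssim H_c^{-1}\|p\|^2.\qquad\square$$

### 6.2 Reduced problem

Let $\mathcal P$ be the set of $p\ge0$ with $e-G_Ip\in\operatorname{Im}T$. In the coercive case, it is the nonnegative orthant. In the semicoercive case, it is the simplex

$$\mathcal P=\Big\{p\ge0:\ \sum_{x\in\Gamma_C}\sqrt{n_x/2}\;p_x=-\int_{\Omega^2}f\Big\}. \tag{6.2}$$

The map

$$z=(p,\xi)\ \mapsto\ \lambda(z)=\begin{bmatrix}p\\ \xi+G_E^TT^\dagger(e-G_Ip)\end{bmatrix} \tag{6.3}$$

is a bijection of $X=\mathcal P\times\operatorname{Ker}G_E$ onto the feasible set of (4.1). We put

$$\varphi(z)=\theta(\lambda(z)),\qquad\|z\|_*^2=p^TAp+\|\xi\|^2.$$

Let $y,z\in X$ and $z-y=(\delta p,\delta\xi)$. Then $\lambda(z)-\lambda(y)\in\operatorname{Ker}G$. Since $\operatorname{Ker}G_E\perp\operatorname{Im}G_E^T$, Lemma 3 gives

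$$\|\lambda(z)-\lambda(y)\|^2=\|\delta\xi\|^2+\delta p^T(I+G_I^TT^\dagger G_I)\delta p\simeq\|z-y\|_*^2.$$

The linearization of $\varphi$ at $y$ is $\ell_y(z)=\varphi(y)+g_p^T\delta p+g_\xi^T\delta\xi$, where

$$g=-Bu(\lambda(y)),\qquad\begin{bmatrix}g_p\\ g_\xi\end{bmatrix}=g-G^TT^\dagger G_Eg_E,\qquad g_\xi\in\operatorname{Ker}G_E. \tag{6.4}$$

The remainder is $\frac12|\lambda(z)-\lambda(y)|_F^2$. By Theorem 1,

$$\frac\mu2\|z-y\|_*^2\le\varphi(z)-\ell_y(z)\le\frac L2\|z-y\|_*^2,\qquad y,z\in X, \tag{6.5}$$

with $\mu=ch^{2-d}$ and $L=Ch^{1-d}H_c$. The algorithm below may use any valid $\mu$, $L$, and $\chi$ of these orders.

## 7 Solver for the bound and equality constrained problem

### 7.1 An inexact accelerated step

In this subsection, $X$ is any nonempty closed convex set and $\|\cdot\|_*$ is any inner product norm. The function $\varphi$ is a quadratic satisfying (6.5) with $\mu\le L$, and $\hat z$ is its minimizer on $X$. Put $\tau=\sqrt{\mu/L}$.

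Given $z,v\in X$, define

$$y=\frac{z+\tau v}{1+\tau},\qquad w=(1-\tau)v+\tau y,\qquad\psi(\zeta)=\tau\ell_y(\zeta)+\frac\mu2\|\zeta-w\|_*^2.$$

Let $\bar v$ minimize $\psi$ on $X$. An *accelerated step* replaces $(z,v)$ by $(z^+,v^+)$, where $v^+\in X$ and

$$\psi(v^+)-\psi(\bar v)\le\frac{\mu\tau^2}{200}\|v-\bar v\|_*^2,\qquad z^+=(1-\tau)z+\tau v^+. \tag{7.1}$$

The step is *exact* if $v^+=\bar v$. For the Euclidean norm, $\bar v$ is the projection of $w-(\tau/\mu)\nabla\varphi(y)$ on $X$.

**Lemma 4** *An accelerated step multiplies*

$$\Phi(z,v)=\varphi(z)-\varphi(\hat z)+\frac\mu2\|v-\hat z\|_*^2$$

*by at most $1-\tau/2$.*

*Proof* We have $z^+-y=\tau(v^+-w)$ and $L\tau^2=\mu$. Thus (6.5) gives

$$\varphi(z^+)\le\ell_y(z^+)+\frac\mu2\|v^+-w\|_*^2\le(1-\tau)\varphi(z)+\psi(v^+).$$

Put $b=\|\bar v-\hat z\|_*$. The strong convexity of $\psi$, the convexity of the squared norm, and (6.5) yield

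$$\psi(\bar v)+\frac\mu2b^2\le\psi(\hat z)\le\tau\varphi(\hat z)+(1-\tau)\frac\mu2\|v-\hat z\|_*^2.$$

Adding the two inequalities, and writing $\Phi=\Phi(z,v)$, we get

$$\varphi(z^+)-\varphi(\hat z)+\frac\mu2b^2\le(1-\tau)\Phi+\psi(v^+)-\psi(\bar v). \tag{7.2}$$

Let $s=\sqrt{2\Phi/\mu}$. Inequality (7.2) for the exact step shows that $b\le s$. Also $\|v-\hat z\|_*\le s$, so

$$\eta:=\frac\tau{10}\|v-\bar v\|_*\le\frac{\tau s}5.$$

Condition (7.1) says that $\psi(v^+)-\psi(\bar v)\le\mu\eta^2/2$. By strong convexity, $\|v^+-\bar v\|_*\le\eta$, and hence $\|v^+-\hat z\|_*\le b+\eta$. Now (7.2) gives

$$\Phi(z^+,v^+)\le(1-\tau)\Phi+\mu(b\eta+\eta^2)\le\Big(1-\tau+\frac{2\tau}5+\frac{2\tau^2}{25}\Big)\Phi\le\Big(1-\frac\tau2\Big)\Phi.\qquad\square$$

### 7.2 The algorithm

We return to the reduced problem of Section 6.2. There the minimization of $\psi$ splits into an explicit formula for $\xi$ and a problem for the contact multipliers alone. Let $\Pi$ be the Euclidean projection on $\mathcal P$.

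**Algorithm 1** (Accelerated H-TFETI-DP)

*Step 0. {Initialization.}* Choose $z^0=v^0\in X$. Set $\tau=\sqrt{\mu/L}$ and $l=\lceil2\sqrt\chi\,\ln(200\chi/\tau^2)\rceil$.

For $k=0,1,2,\dots$ carry out the following steps.

*Step 1. {Cluster and coarse solves.}* Set $y=(z^k+\tau v^k)/(1+\tau)$ and $w=(1-\tau)v^k+\tau y$. Evaluate $g_p$ and $g_\xi$ by (6.3) and (6.4).

*Step 2. {Gluing multipliers.}* Set $v_\xi^{k+1}=w_\xi-(\tau/\mu)g_\xi$.

*Step 3. {Contact multipliers.}* Put

$$\phi(p)=\frac\tau\mu g_p^Tp+\frac12(p-w_p)^TA(p-w_p),\qquad p'=\Pi\big(v_p^k-\chi^{-1}\nabla\phi(v_p^k)\big).$$

Starting from $(p',p')$, take $l$ exact accelerated steps for $\phi$ on $\mathcal P$. Use the Euclidean norm, with the constants $1$ and $\chi$ in place of $\mu$ and $L$. Let $v_p^{k+1}$ be the first member of the final pair.

*Step 4. {Update.}* Set $z^{k+1}=(1-\tau)z^k+\tau v^{k+1}$.

The approximations $\lambda^k=\lambda(z^k)$ are exactly feasible. They need to be formed only for output.

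**Lemma 5** *Each iteration of Algorithm 1 is an accelerated step for $\varphi$. It requires one application of $K^+$, two applications of $T^\dagger$, and $O(N)$ further operations. Step 3 takes only $O(h^{1/2-d}\ln^2(2/h))$ operations.*

*Proof* Up to a constant,

$$\psi(p,\xi)=\mu\phi(p)+\tau g_\xi^T\xi+\frac\mu2\|\xi-w_\xi\|^2,$$

so Step 2 is exact. Let $\bar p$ minimize $\phi$ on $\mathcal P$. The point $p'$ minimizes on $\mathcal P$ the quadratic upper bound for $\phi$ at $v_p^k$ with curvature $\chi$. Evaluating that bound at $\bar p$ and using convexity gives

$$\phi(p')-\phi(\bar p)\le\frac\chi2\|v_p^k-\bar p\|^2.$$

Since $A\ge I$, we also have $\frac12\|p'-\bar p\|^2\le\phi(p')-\phi(\bar p)$. Lemma 4, applied to $\phi$, yields

$$\phi(v_p^{k+1})-\phi(\bar p)\le\chi\,e^{-l/(2\sqrt\chi)}\|v_p^k-\bar p\|^2\le\frac{\tau^2}{200}\|v^k-\bar v\|_*^2.$$

This is (7.1).

The cost of Steps 1, 2, and 4 can be read from (6.3) and (6.4). An inner step needs one projection on $\mathcal P$ and one product with $A$. There are $O(h^{1-d})$ contact nodes. The projection is trivial for the orthant, and for (6.2) it is found by sorting the breakpoints of a monotone piecewise linear equation. It costs $O(h^{1-d}\ln(2/h))$ operations.

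The matrix $G_I$ has at most $2^d$ nonzero entries per column, all in the rows of clusters adjacent to $\Gamma_C$. Only the corresponding block of $\Delta^\dagger$ is therefore needed. On each body,

$$\Delta=\Delta_1\otimes I+I\otimes\Delta',$$

where $\Delta_1$ is tridiagonal and $\Delta'$ is the Neumann grid Laplacian in the tangential directions. The discrete cosine transform diagonalizes $\Delta'$, and hence the required block. Its eigenvalues are computed once by tridiagonal solves, in $O(n^d)$ operations. A product with $A$ then costs $O(h^{1-d}\ln(2/h))$ operations.

Finally, $\chi\le\chi/\tau^2\lesssim1/h$, so $l\lesssim h^{-1/2}\ln(2/h)$. The resulting cost of Step 3 is as stated, and it is $o(N)$. $\square$

## 8 Optimality of H-TFETI-DP

We can now prove the main result.

**Theorem 2** *Consider the coercive or semicoercive problem of Section 2, discretized as in Section 3 with any $n$, $m$, and $h$. For every $z^0\in X$, the iterates of Algorithm 1 satisfy*

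$$\tfrac12|u(\lambda^k)-\hat u|_K^2\le\theta(\lambda^k)-\theta(\hat\lambda)\le2\Big(1-c\sqrt{h/H_c}\Big)^k\big(\theta(\lambda^0)-\theta(\hat\lambda)\big). \tag{8.1}$$

*Let $z^0=(p^0,0)$, where $p^0$ is the element of $\mathcal P$ of least norm. Then, for $0<\varepsilon\le1$,*

$$|u(\lambda^k)-\hat u|_K\le\varepsilon\|f\|_0\qquad\text{whenever}\qquad k\ge C\sqrt{\frac{H_c}h}\,\ln\frac2\varepsilon. \tag{8.2}$$

*Each iteration requires one solve per cluster, two solves with the coarse matrix $T$ of order $2H_c^{-d}$, and $O(N)$ further operations.*

*Proof* Strong convexity gives $\Phi(z^0,z^0)\le2(\theta(\lambda^0)-\theta(\hat\lambda))$. Since $\tau\simeq\sqrt{h/H_c}$, estimate (8.1) and the cost follow from (4.2) and Lemmas 4 and 5.

As $\theta(\hat\lambda)\ge0$, for (8.2) it suffices to prove

$$\theta(\lambda^0)\lesssim\|f\|_0^2. \tag{8.3}$$

In the coercive case, $p^0=0$. In the semicoercive case, (6.2) gives

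$$\|p^0\|^2=\frac{\big(\int_{\Omega^2}f\big)^2}{\sum_xn_x/2}\lesssim h^{d-1}\|f\|_0^2.$$

The entries of $e$ are the integrals of $f$ over the clusters, so $\|e\|^2\le H_c^d\|f\|_0^2$. By (6.3) and Lemma 3,

$$\|\lambda^0\|^2\lesssim e^TT^\dagger e+H_c^{-1}\|p^0\|^2\lesssim h^{d-1}H_c^{-1}\|f\|_0^2.$$

Apply Lemma 2 to $u=u(\lambda^0)$. Since $R^T(\mathbf f-B^T\lambda^0)=0$,

$$|u|_K^2=(f,v)-(\lambda^0)^TBv\lesssim\Big(H_c\|f\|_0+(h^{1-d}H_c)^{1/2}\|\lambda^0\|\Big)|u|_K\lesssim\|f\|_0|u|_K.$$

This proves (8.3). $\square$

The seminorm in (8.2) measures the error of the gradient on the subdomains. A conforming displacement can be recovered as well. For $\lambda=\lambda^k$, put

$$\alpha=-T^\dagger G_EB_Eu(\lambda),\qquad\check u=(I-B_E^TB_E)(u(\lambda)+R\alpha)\in\mathcal V.$$

In the semicoercive case, add to $\check u$ the constant on $\Omega^2$ for which $\lambda_I^TB_I\check u=0$.

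**Corollary 1** *Start Algorithm 1 as in (8.2), and let $k\ge C\sqrt{H_c/h}\,\ln(2H_c/(h\varepsilon))$. Then*

$$\|\check u-\hat u\|_{H^1(\Omega^1)\times H^1(\Omega^2)}\lesssim C_f\,\varepsilon\|f\|_0,$$

*where $C_f=1$ in the coercive case and $C_f=\|f\|_0/|\int_{\Omega^2}f|$ in the semicoercive case.*

*Proof* The vector $\alpha$ minimizes $\|B_E(u(\lambda)+R\alpha)\|$, and $B_E\hat u=0$. Lemma 2, applied to $u(\lambda)-\hat u$, and the bound $\|K\|\lesssim h^{d-2}$ give

$$|\check u-\hat u|_K\lesssim\sqrt{H_c/h}\;|u(\lambda)-\hat u|_K\lesssim\varepsilon\|f\|_0.$$

The Friedrichs inequality settles the coercive case.

Otherwise write $\check u-\hat u=w+t\mathbb 1$, where $\mathbb 1$ is the indicator of $\Omega^2$ and $w\in\mathcal V$ has zero mean on $\Omega^2$. Then $\|w\|_{H^1}\lesssim\varepsilon\|f\|_0$. By (6.2), $\lambda_I^TB_I\mathbb 1=\int_{\Omega^2}f$, so

$$t\int_{\Omega^2}f=-\lambda_I^TB_I\hat u-\lambda^TBw=-\lambda_I^TB_I\hat u-(f,w)+u(\lambda)^TKw.$$

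By (4.2), (8.1), and (8.3), the right-hand side is $O(\varepsilon\|f\|_0^2)$. $\square$

The function $\check u$ satisfies the non-penetration condition only up to this error.

## 9 Convergence of SMALBE-M

We now explain why a different solver was needed. Let $\lambda^g$ minimize $\theta$ subject to $G\lambda=e$ alone. It is the multiplier of the Galerkin solution $u^g\in\operatorname{Ker}B$ of the linear problem in which the bodies are *glued* along $\Gamma_C$.

Undo the shift of variables in [8], and let $\nu^k\in\operatorname{Im}Q$ represent the multiplier of the equality constraints. With the standard multiplier update and $\nu^0=0$, SMALBE-M generates vectors $\lambda^k$ with $\lambda_I^k\ge0$ such that

$$\begin{aligned}\nu^{k+1}&=\nu^k+\varrho\,Q(\lambda^k-\lambda^g),\\ g^k&=PFP(\lambda^k-\lambda^g)+\nu^{k+1},\\ \|(g^k)^P\|&\le M_0\|Q(\lambda^k-\lambda^g)\|.\end{aligned} \tag{9.1}$$

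Here $g^k$ is the gradient of the augmented Lagrangian. The projected gradient $(g^k)^P$ is obtained by setting to zero its positive entries at the active bounds. We use only (9.1), so the inner solver is arbitrary.

Put $\|y\|_\varrho^2=|y|_F^2+\varrho\|Qy\|^2$. Note that $|\lambda^k-\hat\lambda|_F$ is the energy error of the displacement obtained after projecting $\lambda^k$ on $\{G\lambda=e\}$.

**Theorem 3** *Let (9.1) hold with $\varrho=r\|PFP\|$, $r\ge1$, and $M_0^2\le\varrho\,\bar\lambda_{\min}(PFP)/16$.*

*(i) If $\gamma=1$, then for either model problem and every $j\ge1$,*

$$\sum_{k<j}\|\lambda^k-\lambda^g\|_\varrho^2\lesssim rj^2H_c\|f\|_0^2.$$

*(ii) Consider the coercive problem with $\gamma=1$, $f=-1$ on $\Omega^1$, and $f=1$ on $\Omega^2$. Then $|\lambda^k-\hat\lambda|_F>1/3$ for all $k<j$ if $j\le c(rH_c)^{-1/2}$, and for at least half of the indices $k<j$ if $j\le c(rH_c)^{-1}$.*

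*(iii) For every coercive problem of Section 2,*

$$\|\lambda^k-\hat\lambda\|_\varrho^2\lesssim(rH_c)^{-1}(1+crH_c)^{-k}\|f\|_0^2.$$

*Proof* We have $\bar\lambda_{\min}(PFP)\|y\|^2\le\|y\|_\varrho^2\le\varrho\|y\|^2$. The vector $g^k-(g^k)^P$ is nonnegative and supported on the active bounds. For every $\lambda$ with $\lambda_I\ge0$, it follows that

$$(g^k)^T(\lambda^k-\lambda)\le\|(g^k)^P\|\,\|\lambda^k-\lambda\|\le\tfrac14\sqrt\varrho\,\|Q(\lambda^k-\lambda^g)\|\,\|\lambda^k-\lambda\|_\varrho. \tag{9.2}$$

If $Qy=Q(\lambda^k-\lambda^g)$ and $\nu\in\operatorname{Im}Q$, the multiplier update gives

$$(\nu^{k+1}-\nu)^Ty=\frac{\|\nu^{k+1}-\nu\|^2-\|\nu^k-\nu\|^2}{2\varrho}+\frac\varrho2\|Qy\|^2. \tag{9.3}$$

(i) Let $z_I=\max\{-\lambda_I^g,0\}$, $z_E=0$, and $\sigma=\|z\|$. Put $y=\lambda^k-\lambda^g$. Use (9.2) with $\lambda=\lambda^g+z$ and (9.3) with $\nu=0$. We obtain

$$\frac14\|y\|_\varrho^2+\frac{\|\nu^{k+1}\|^2-\|\nu^k\|^2}{2\varrho}\le\frac54\sqrt\varrho\,\sigma\|y\|_\varrho+\sigma\|\nu^{k+1}\|.$$

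Young's inequality then gives

$$\frac18\|y\|_\varrho^2+\frac{\|\nu^{k+1}\|^2-\|\nu^k\|^2}{2\varrho}\le4\varrho\sigma^2+\sigma\|\nu^{k+1}\|. \tag{9.4}$$

Dropping the first term yields $(\|\nu^{k+1}\|-\varrho\sigma)^2\le\|\nu^k\|^2+9\varrho^2\sigma^2$. Hence $\|\nu^k\|\le4k\varrho\sigma$. Summing (9.4), we find

$$\sum_{k<j}\|\lambda^k-\lambda^g\|_\varrho^2\le64j^2\varrho\sigma^2.$$

It remains to bound $\sigma$. By separation of variables, the exact solution $U$ of the glued problem satisfies $\|U\|_{H^2(\Omega)}\lesssim\|f\|_0$. Thus $\|\nabla(U-u^g)\|_0\lesssim h\|f\|_0$. On the layer $S$ of elements touching $\Gamma_C$, which has width $O(h)$, the trace inequality for $\nabla U$ gives

$$\|\nabla u^g\|_{L^2(S)}\lesssim h^{1/2}\|f\|_0.$$

The function $w=B_I^T\lambda_I^g$ is supported in $S$. It satisfies $\|w\|_0\lesssim h^{d/2}\|\lambda_I^g\|$ and $|w|_K\lesssim h^{d/2-1}\|\lambda_I^g\|$. Therefore

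$$\|\lambda_I^g\|^2=w^TB^T\lambda^g=(f,w)-a(u^g,w)\lesssim h^{(d-1)/2}\|f\|_0\|\lambda_I^g\|.$$

So $\sigma^2\lesssim h^{d-1}\|f\|_0^2$, and Theorem 1 gives $\varrho\sigma^2\lesssim rH_c\|f\|_0^2$.

(ii) Let $\zeta=-x_1/2$ on $\Omega^1$ and $\zeta=(2-x_1)/2$ on $\Omega^2$. Then $u^g+\zeta$ satisfies (2.1), and

$$a(u^g,\zeta)=-\frac12\int_\Omega\partial_1u^g=0,\qquad(f,\zeta)=a(\zeta,\zeta)=\frac12.$$

Hence $q(u^g)-q(\hat u)\ge1/4$. Since $Bu^g=0$ and $\hat\lambda^TB\hat u=0$, this difference equals $\frac12|u^g-\hat u|_K^2$. Thus $|\lambda^g-\hat\lambda|_F\ge1/\sqrt2$.

Every iterate with $\|\lambda^k-\lambda^g\|_\varrho^2\le1/8$ consequently has error at least $1/\sqrt8>1/3$. For small $c$, the sum in (i) is at most $1/8$ in the first range of $j$, and at most $j/16$ in the second. Both claims follow.

(iii) By the optimality conditions, there is $\hat\nu\in\operatorname{Im}Q$ such that $\hat g=PFP(\hat\lambda-\lambda^g)+\hat\nu$ satisfies $\hat g_E=0$ and $\hat g^T(\lambda^k-\hat\lambda)\ge0$. Put $y=\lambda^k-\hat\lambda$ and $\delta_k=\|\nu^k-\hat\nu\|$. Then

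$$g^k-\hat g=PFPy+\nu^{k+1}-\hat\nu. \tag{9.5}$$

Multiplying by $y$ and using (9.2) and (9.3), we get

$$\frac\varrho2\|y\|_\varrho^2\le\delta_k^2-\delta_{k+1}^2. \tag{9.6}$$

In the coercive case, (6.1) gives $\|\nu\|^2\lesssim H_c^{-1}\|\nu_E\|^2$ for all $\nu\in\operatorname{Im}Q$. The $E$-rows of (9.5), together with $\|g_E^k\|\le M_0\|Qy\|$, therefore yield

$$\delta_{k+1}^2\lesssim H_c^{-1}\|PFP\|\,\|y\|_\varrho^2.$$

With (9.6), this gives $(1+crH_c)\delta_{k+1}^2\le\delta_k^2$. Similarly, $\hat g_E=0$ gives

$$\delta_0^2\lesssim H_c^{-1}\|PFP\|\,|\hat\lambda-\lambda^g|_F^2.$$

By (8.3), $|\hat\lambda-\lambda^g|_F^2=2(\theta(\hat\lambda)-\theta(\lambda^g))\lesssim\|f\|_0^2$. Substitution in (9.6) completes the proof. $\square$

Part (ii) does not contradict [8, Theorem 3], because the residual test used there does not control the error uniformly. To see this, take the example of (ii) with $d=2$, and keep $r$ and $H_c/h$ bounded.

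The vector $\lambda^g+z$ with $\nu=0$ has projected gradient and feasibility error of order at most $\sigma\lesssim h^{1/2}$. The right-hand side used to scale that test is $b=PFP(\lambda^g-\tilde\lambda)$, where $\tilde\lambda$ is feasible. Since $\hat\lambda$ is the feasible point nearest to $\lambda^g$ in $|\cdot|_F$, we have $\|b\|\gtrsim|\lambda^g-\hat\lambda|_F\ge1/\sqrt2$.

For any fixed tolerance and small $h$, the vector $\lambda^g+z$ therefore passes the test. Yet its energy error is at least $1/\sqrt2-o(1)$.

## 10 Comments and conclusions

For the scalar two-body problems considered here, the conditioning of unpreconditioned H-TFETI-DP is determined by $H_c/h$ alone. Subdividing a fixed cluster further costs nothing in order. Algorithm 1 turns this into an energy error bound that is logarithmic in the accuracy and uniform in the number of clusters, without enlarging the coarse problem.

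We report no new computations, but the published ones are consistent with the analysis. In [8, Table 1], the numbers of SMALBE-M iterations are $12,16,25,52$ for $1/H_c=4,8,16,32$. In [8, Table 2], they are $36,50,70$ for $1/H_c\approx23,32,45$, at fixed $H_c/h$. These runs concern the semicoercive problem and use the residual test, so they illustrate Theorem 3 rather than verify it.

Some limits should be kept in mind. As in [8], we count cluster and coarse solves without estimating their cost. The constants depend on the contrast of the coefficient. We prove that the spectral bound is sharp, but not that the iteration count (8.2) is best possible. Elasticity, friction, and nonmatching meshes are not treated.
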